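# The Computational Cost of Learning with Successive Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with augmented classes (LAC) when new classes keep arriving. After the labeled data, the learner receives $T$ unlabeled batches. Each contains one class never seen before, mixed with earlier classes in arbitrary unknown proportions. The classes are separated with a margin by one-versus-rest kernel classifiers, and their distributions are otherwise unrestricted. Polynomially many samples determine every class, but chaining a one-step method multiplies the error at each step and takes time exponential in $T$. We show that the right exponent is $\sqrt T$. When the margin and the initial proportion of each new class are inverse polynomial, we give an algorithm with running time $\exp(\widetilde O(\sqrt T))$. We also prove that statistical query algorithms need $\exp(\Omega(\sqrt T))$ resources, even if all proportions are revealed. If the unknown matrix of proportions is well conditioned, the same algorithm runs in polynomial time.

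## 1. Introduction

A classifier deployed in an open environment meets classes for which nobody has supplied labels. Class-incremental learning (Zhou and Chen, 2002) asks the system to absorb these classes as they appear. The LAC problem (Da et al., 2014) isolates one step of this process.

Zhang, Zhao and Zhou (2019) treat that step by subtraction. Under their class shift condition, $P_{te}=\theta P_{tr}+(1-\theta)P_{new}$, the new class is a signed combination of two observable distributions. This gives a convex unbiased risk estimator, which they analyze with $\theta$ given.

This paper asks whether the step can be repeated. In the next round, the class just discovered must itself be subtracted, although it was learned without labels and its proportion may have changed. Errors then compound. For example, let each batch consist of 10% of a new class and 90% of the preceding class. Isolating the $T$-th new class by subtraction needs a coefficient of size $9^T$, even when all proportions are known. Estimating the proportions adds a second source of compounding error.

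We find that most of this growth can be avoided, using two observations. First, the matrix of proportions has at most $\sqrt T$ singular values below $\exp(-\widetilde O(\sqrt T))$. At that price, subtraction removes all but about $\sqrt T$ classes from a batch, and a polynomial kernel can handle the remaining ones. Second, inside a nearly pure region, a wrong proportion acts only on instances that have leaked into the region. The two errors multiply, so the learner can square its error after each arrival.

Our contributions are as follows.

1. We give an algorithm that learns all classes in time $\exp(\widetilde O(\sqrt T))$, for arbitrary unknown proportions.
2. We show that it can also be run in time polynomial in $T$ and in the condition number of the unknown matrix of proportions.
3. We prove a statistical query lower bound of $\exp(\Omega(\sqrt{T\log T}))$, although polynomially many samples suffice. The same instances show that polynomial dependence on the condition number is necessary in this model.

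Section 2 discusses earlier work, and Section 3 states the problem. Section 4 develops the algorithm, and Section 5 gives the guarantees. All proofs are in the appendices.

## 2. Related Work

For a single step, Blanchard et al. (2010) reduce novelty detection to Neyman–Pearson classification, and Theorem 1 below follows their approach. Ramaswamy et al. (2016) estimate the mixture proportion with kernels, and Garg et al. (2021) alternate between estimating it and training a classifier. Garg et al. (2022) allow label shift among the known classes together with one new class.

Several mixtures with unknown proportions are studied by Katz-Samuels et al. (2019), who prove identifiability and statistical guarantees. Roberts et al. (2022) prove identifiability given the posterior probability of each data source; see also Bonnet-Guerrini et al. (2026). These works do not give running time bounds of the kind sought here.

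When the proportions are known, loss correction (Patrini et al., 2017; van Rooyen and Williamson, 2018) has cost polynomial in the condition number, which can be exponential in $T$. We know of no earlier subexponential algorithm for our problem, even with known proportions. Diakonikolas et al. (2025) prove statistical query hardness for multiclass linear classification under a singular noise matrix. In our setting the matrix is invertible and each step alone is easy, so the hardness has to build up over time.

We use several established techniques. Proposition 2 applies the polynomials of Newman (1964) as in Beigel et al. (1995) and Klivans and Servedio (2008). Our regression subroutine is level-set boosting, also known as multicalibration (Kalai, 2004; Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). The lower bound uses parallel slabs in a hidden direction (Diakonikolas et al., 2017; Tiegel, 2024), the coordinate selection of Sherstov (2011), and the correlation argument of Blum et al. (1994).

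## 3. Problem Statement

**Successive LAC Problem.** There are $K\ge1$ known classes and $T$ augmented classes, and $C=K+T$. Class $c$ has an unknown distribution $Q_c$ on $\mathcal X$. The learner samples from sources $P_1,\dots,P_C$. For $j\le K$ we have $P_j=Q_j$, which is the labeled data grouped by label. The other sources are the unlabeled batches in order of arrival. Earlier sources remain available.

The goal is a classifier $h:\mathcal X\to[C]$ with

$$\operatorname{err}(h)=\max_c Q_c(h\neq c)\le\varepsilon .$$

Such a classifier has risk at most $\varepsilon$ on every mixture of the classes. It also tells the augmented classes apart.

**Notations.** We fix a feature map $\Phi$ into a Hilbert space with $\|\Phi(\mathbf x)\|\le1$, accessed through its kernel. The norm of a function in the corresponding RKHS is $\|f\|$. Matrix norms are spectral, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Running time counts arithmetic operations and kernel evaluations, with singular value decomposition treated as a polynomial-time operation.

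## 4. Our Proposal

We first state the assumptions. We then explain the method for known proportions, and finally remove that knowledge.

### 4.1 Problem Refinement

**Definition 1 (Successive Class Shift Condition).** There is a lower triangular row-stochastic matrix $\Theta$ such that

$$P_j=\sum_{c\le j}\Theta_{jc}Q_c,\qquad \Theta_{jj}\ge\alpha>0 .$$

We write $\Theta_t$ for its leading $t\times t$ block.

**Definition 2 (Margin Condition).** For each class $c$ there is $f_c$ with $\|f_c\|\le\Lambda$ such that $f_c\ge1$ almost surely under $Q_c$, and $f_c\le-1$ almost surely under every other class.

Definition 1 lets old classes change frequency, vanish and return. Definition 2 is the separable case of the one-versus-rest model used by Zhang et al. (2019), and it implies $\Lambda\ge1$. Both conditions are assumed throughout. The learner knows $\alpha$ and $\Lambda$, but not $\Theta$.

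### 4.2 Partial Subtraction

**An Ideal Case.** Suppose that $\Theta$ is known. For a vector $\mathbf u$, the measure $\sum_ju_jP_j$ gives class $c$ the weight $(\Theta^\top\mathbf u)_c$. Expectations under this measure can be estimated without bias, at a cost polynomial in $\|\mathbf u\|_1$. Isolating one class may be expensive, but only a few directions are responsible.

For an integer $r\ge0$ and a number $\kappa\ge1$, call $(r,\kappa)$ *admissible* if $\sigma_{t-r}(\Theta_t)\ge1/\kappa$ whenever $r<t\le C$.

**Proposition 1.** *For every $r\ge0$, the pair $(r,\,2\alpha^{-T/(r+1)})$ is admissible. So is $(0,\kappa)$ for every $\kappa\ge\|\Theta^{-1}\|$.*

Fix two classes that we wish to distinguish. If we subtract only along the cheap directions, we can keep all weights nonnegative and leave at most $r$ other classes in a batch. Two such reduced batches involve at most $s=2r+2$ classes. To handle them, define

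$$\Psi(\mathbf x)=\big((1,\Phi(\mathbf x))/\sqrt2\big)^{\otimes D}.$$

This is the feature map of a polynomial kernel, and $\|\Psi(\mathbf x)\|\le1$. If $r=0$, take $D=1$ and $W=2\Lambda$. Otherwise take

$$D=s\lceil\log_2s\rceil(\lceil\log_2\Lambda\rceil+1),\qquad W=2s(2\Lambda)^D .$$

**Proposition 2.** *For every set $S$ of at most $2r+2$ classes and all signs $(z_c)_{c\in S}$, there is a function $q=\langle\mathbf w,\Psi\rangle$ with $\|\mathbf w\|\le W$ such that $z_cq\ge1$ almost surely under $Q_c$, for every $c\in S$.*

The two costs are about $\exp(T/r)$ and $\exp(r)$, and they balance at $r\approx\sqrt T$.

**Unknown Proportions.** We maintain a region $G_c$ for each class. It contains almost all of class $c$, and has probability at most $\lambda$ under every other class. The observable numbers $P_j(G_c)$ then give $\Theta$, up to column scaling and an error of order $\lambda$.

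With this estimate, partial subtraction leaves each unwanted class a weight of order $\kappa\lambda$. We carry out the subtraction *inside* $G_c$, where these classes have probability at most $\lambda$. Their effect is therefore of order $\kappa\lambda^2$. For small $\lambda$, this more than repairs the loss caused by the latest arrival.

### 4.3 Empirical Implementation

Given an admissible pair $(r,\kappa)$ and $\varepsilon\in(0,1)$, set

$$\Gamma=\frac{2000W}{\alpha^2},\quad \rho=\frac{\varepsilon\alpha}{6000\,\kappa C^7\Gamma^3},\quad \tau=\frac{\rho}{2\Gamma},\quad \lambda=4C^2\Gamma\rho,\quad \eta=44\kappa C\lambda. \tag{1}$$

At stage $t$ we use two subroutines.

**Separate$(G,\mathbf u,\mathbf v)$.** The inputs are a region $G$ and vectors $\mathbf u,\mathbf v\in\mathbb R^t$. The subroutine decreases the rewritten square risk

$$R(p)=\sum_{j\le t}\mathbb E_{P_j}\big[\mathbb 1_G\,\big(u_j(1-p)^2+v_jp^2\big)\big]$$

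over functions $p:\mathcal X\to[0,1]$. Partition $[0,1]$ into $\lceil1/\tau\rceil$ equal intervals. Let $\Psi_p(\mathbf x)=\mathbf e_i\otimes\Psi(\mathbf x)$ when $p(\mathbf x)$ lies in the $i$-th interval. Starting from $p\equiv0$, repeat the following steps.

1. From fresh samples, compute an estimate $\widehat g$ within distance $\tau^2$ of
$$g=\sum_{j\le t}\mathbb E_{P_j}\big[\mathbb 1_G\,\big(u_j(1-p)-v_jp\big)\Psi_p\big].$$
2. If $\|\widehat g\|\le3\tau^2$, return $H=\{p\ge1-\alpha/40\}$.
3. Otherwise replace $p$ by $p+\langle\widehat g,\Psi_p\rangle/8$, clipped to $[0,1]$.

**Subtract$(j;k,l)$.** This subroutine uses a nonnegative $t\times t$ estimate $\widehat\Theta$. Let $E$ be the span of its top $\max(t-r,0)$ right singular vectors. Start with $\mathbf y=\widehat\Theta^\top\mathbf e_j$.

While $\mathbf y$ has more than $r$ positive coordinates outside $\{k,l\}$, choose a nonzero vector of $E$ supported on those coordinates, with nonpositive sum. Move $\mathbf y$ along this vector until one more coordinate reaches zero.

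At the end, let $\mathbf z$ be the least-norm solution of $\widehat\Theta^\top(\mathbf e_j+\mathbf z)=\mathbf y$. Return $\mathbf e_j+\mathbf z+(\eta/\alpha)\mathbf 1$. The last term keeps the true class weights nonnegative.

**Algorithm 1** Split and Purify

1. Set $G_1=\mathcal X$. For $t=2,\dots,C$, perform steps 2–5.
2. *Split.* For each $k<t$, replace $G_k$ by $G_k\setminus\mathrm{Separate}(G_k,\mathbf e_t,\mathbf e_k)$. Then set $G_t=\mathcal X\setminus\bigcup_{k<t}G_k$.
3. *Estimate.* For $j,c\le t$, let $\widehat\Theta_{jc}\ge0$ estimate $P_j(G_c)$ to within $\lambda$.
4. *Purify.* For each $k<l\le t$, let $\mathbf u=\mathrm{Subtract}(l;k,l)$ and $\mathbf v=\mathrm{Subtract}(k;k,l)$, and set
$$G_{kl}=G_k\setminus\mathrm{Separate}(G_k,\mathbf u,\mathbf v),\qquad G_{lk}=G_l\cap\mathrm{Separate}(G_l,\mathbf u,\mathbf v).$$
After all these calls, replace each $G_k$ by $\bigcap_{l\ne k}G_{kl}$.
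5. *Predict.* The regions are disjoint. Output the classifier that predicts $c$ on $G_c$, and class $1$ outside all regions.

## 5. Theoretical Analysis

We first show that the problem is statistically easy, and then bound its computational cost from both sides.

### 5.1 Sample Complexity

**Theorem 1.** *With unrestricted computation, $O\big(C^2(\Lambda^2+\log(C/\delta))/(\alpha^4\varepsilon^2)\big)$ samples per source suffice to obtain $\operatorname{err}(h)\le\varepsilon$ with probability at least $1-\delta$.*

The condition number of $\Theta$ does not appear in this bound.

### 5.2 Computational Upper Bound

**Theorem 2.** *Given an admissible pair $(r,\kappa)$, with probability at least $1-\delta$, Algorithm 1 returns $h$ with $\operatorname{err}(h)\le\varepsilon$ using time and samples*

$$\operatorname{poly}\big(C,\kappa,W,1/\alpha,1/\varepsilon,\log(1/\delta)\big).$$

*In particular:*

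*(i) Let $N=\max\{3,T,\Lambda,1/\alpha\}$. For every $\Theta$, the problem is solved in time*

$$\exp\big(O(\sqrt T\log^2N)\big)\cdot\operatorname{poly}\big(K,1/\varepsilon,\log(1/\delta)\big).$$

*(ii) Given a bound $\kappa\ge\|\Theta^{-1}\|$, it is solved in time $\operatorname{poly}\big(C,\Lambda,\kappa,1/\varepsilon,\log(1/\delta)\big)$.*

**Remark 1.** Part (ii) gives polynomial time in two natural cases. If the original class shift condition holds between consecutive batches, each row of $\Theta^{-1}$ has $\ell_1$-norm at most $2/\alpha$. If every new class makes up at least half of its first batch, the largest such norm grows by at most $2$ per batch, however the old classes shift.

**Remark 2.** If $\Phi$ has finite dimension $m$, each $g$ can be estimated coordinate by coordinate. The algorithm then uses only statistical queries. Their number and inverse tolerance obey the bound in (i), with $N$ replaced by $\max\{N,m\}$.

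### 5.3 Computational Lower Bound

A statistical query (Kearns, 1998) consists of a source $j$ and a function $\phi:\mathcal X\to[-1,1]$. The oracle may return any number within a given tolerance of $\mathbb E_{P_j}\phi$.

**Theorem 3.** *There is a constant $c_0>0$ such that, for infinitely many $T$, there is a family of instances with the following properties.*

*(a) All instances share the same $\Theta$ and $\Phi$, which are known to the learner. The quantities $K$, $\Lambda$, $1/\alpha$ and the dimension of $\Phi$ are polynomial in $T$, and $\|\Theta^{-1}\|\le\exp(O(\sqrt{T\log T}))$.*

*(b) Consider any algorithm making at most $\exp(c_0\sqrt{T\log T})$ queries of tolerance $\exp(-c_0\sqrt{T\log T})$. For some instance and some valid oracle, its expected 0-1 risk on the last batch is $1-O(T^{-1/4})$.*

The construction hides a hard problem in a region that the known classes almost never visit. Every new class puts more mass there than the classes mixed with it. Those older classes are weighted so that, within this region, the batch looks uniform to statistical queries. Eventually the region carries almost the whole batch.

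### 5.4 Overview of Theoretical Results

When the other parameters are polynomial in $T$, the results read as follows.

| Resource | Bound |
|---|---|
| Samples, with unrestricted computation | $\operatorname{poly}(T)$ |
| Time, for arbitrary unknown $\Theta$ | $\exp(O(\sqrt T\log^2T))$ |
| Time, for unknown $\Theta$ with $\lVert\Theta^{-1}\rVert\le\kappa$ | $\operatorname{poly}(T,\kappa)$ |
| Statistical query cost, even for known $\Theta$ | $\exp(\Omega(\sqrt{T\log T}))$ |

The worst-case statistical query complexity is thus $\exp(\widetilde\Theta(\sqrt T))$. Theorem 3 also excludes a cost of $\operatorname{poly}(T)\,\|\Theta^{-1}\|^{o(1)}$ in this model.

## 6. Conclusion

When separable classes arrive one at a time, the accumulation of errors is a computational obstacle. It disappears when the proportions are well conditioned, and in general it costs $\exp(\widetilde\Theta(\sqrt T))$ in the statistical query model. Revealing the proportions does not change this exponent. Our bounds differ by logarithmic factors in the exponent, and the lower bound does not cover algorithms outside the statistical query model. We leave these gaps, and the case of overlapping classes, open.

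## Appendix A. Proofs of Proposition 1 and Proposition 2

*Proof of Proposition 1.* At most $T$ diagonal entries of $\Theta_t$ differ from $1$, so $\det\Theta_t\ge\alpha^T$. Its rows are probability vectors, so $\sum_i\sigma_i^2\le t$. Put $m=t-r-1$. By the AM–GM inequality,

$$\sigma_1\cdots\sigma_m\le(t/m)^{m/2}\le e^{(r+1)/2}.$$

The final bound also holds for the empty product when $m=0$. The other $r+1$ singular values are at most $\sigma_{t-r}$. Hence $\alpha^T\le e^{(r+1)/2}\sigma_{t-r}^{r+1}$, which gives the first claim since $\sqrt e<2$.

For the second claim, $\Theta_t^{-1}$ is the leading block of $\Theta^{-1}$, so $\|\Theta_t^{-1}\|\le\|\Theta^{-1}\|$. □

*Proof of Proposition 2.* If $r=0$, then $|S|\le2$, and one of $\pm1$ and $\pm f_c$ with $c\in S$ works. For $r\ge1$, define

$$\mathcal N(x)=\prod_{i=0}^{\lceil\log_2\Lambda\rceil}(1+2^{-i}x).$$

For $1\le x\le\Lambda$, some $2^{-i}x$ lies in $[1/2,1]$. Therefore $\mathcal N(x)\ge1$ and $|\mathcal N(-x)|\le\mathcal N(x)/3$. With $\nu=\lceil\log_2s\rceil$, put

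$$\Pi_c=\Big(\mathcal N(f_c)\prod_{c'\in S\setminus\{c\}}\mathcal N(-f_{c'})\Big)^{\nu},\qquad q=2\sum_{c\in S}z_c\Pi_c .$$

On a class $y\in S$ we have $\Pi_y=\prod_{c\in S}\mathcal N(|f_c|)^\nu\ge1$. For $c\ne y$, two arguments change sign, so $|\Pi_c|\le9^{-\nu}\Pi_y\le\Pi_y/(2s)$. Thus $z_yq\ge1$.

After padding with constant factors $1$, each $\Pi_c$ is a product of $D$ linear functions of $(1,\Phi)/\sqrt2$, each of norm at most $2\Lambda$. The tensor product of their coefficient vectors represents $\Pi_c$ in the features $\Psi$. Hence $\|\mathbf w\|\le2s(2\Lambda)^D$. □

## Appendix B. Proof of Theorem 1

Let $\widehat P_j$ be the empirical distribution of $n$ samples from $P_j$, and put $\beta=2\Lambda/\sqrt n+\sqrt{\ln(2C/\delta)/(2n)}$. By the margin bound for kernel classes (Mohri et al., 2012) and Hoeffding's inequality, the following hold with probability at least $1-\delta$, for all $j$ and all $\|f\|\le\Lambda$:

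$$P_j(f\le0)\le\widehat P_j(f<1)+\beta,\qquad \widehat P_j(f_j\ge1)\ge\Theta_{jj}-\beta.$$

For each $c$, let $\widehat f_c$ maximize $\widehat P_c(f\ge1)$ subject to $\|f\|\le\Lambda$ and $f\le-1$ on all samples from sources $j<c$. The function $f_c$ is feasible. Let $A_c=\{\widehat f_c>0\}$.

Applying the first inequality to $\pm\widehat f_c$ gives $P_c(A_c)\ge\Theta_{cc}-2\beta$, and $P_j(A_c)\le\beta$ for $j<c$. So $Q_j(A_c)\le\beta/\alpha$ for $j<c$. It follows that

$$\Theta_{cc}Q_c(A_c)\ge\Theta_{cc}-2\beta-\beta/\alpha,$$

and hence $Q_c(A_c)\ge1-3\beta/\alpha^2$.

Predict the largest $c$ with $\mathbf x\in A_c$, and class $1$ if there is none. The error on any class is at most $3\beta/\alpha^2+C\beta/\alpha\le4C\beta/\alpha^2$, which proves the theorem. □

## Appendix C. Proof of Theorem 2

We first assume that every estimate has its stated accuracy, and count samples at the end. Put $\eta'=2C\eta/\alpha=88\kappa C^2\lambda/\alpha$. By (1), $\lambda=\varepsilon\alpha/(1500\kappa C^5\Gamma^2)$, and so

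$$\lambda\le\min\Big\{\varepsilon,\frac\alpha8,\frac1{8\kappa C}\Big\},\qquad 4\lambda\le\eta'\le\min\Big\{\frac1C,\frac{\alpha^2}{800}\Big\},\qquad 2C\Gamma\eta'\lambda=\frac{2816\,\kappa C^7\Gamma^3\rho^2}{\alpha}\le\frac\rho2. \tag{2}$$

**Lemma 1.** *Let $\mathbf a=\Theta_t^\top\mathbf u$ and $\mathbf b=\Theta_t^\top\mathbf v$. Suppose that for two classes $k,l$,*

$$\mathbf a,\mathbf b\ge0,\qquad \sum_c(a_c+b_c)\le8,\qquad a_l,b_k\ge\frac\alpha2,\qquad b_l\le\frac{\alpha^2}{400}. \tag{3}$$

*Then Separate$(G,\mathbf u,\mathbf v)$ makes at most $22\tau^{-4}$ updates. For every $S\supseteq\{k,l\}$ with $|S|\le2r+2$, its output satisfies*

$$Q_k(G\cap H)+Q_l(G\setminus H)\le\Gamma\Big(\tau+\sum_{c\notin S}(a_c+b_c)Q_c(G)\Big). \tag{4}$$

*Proof.* We have $R(p)=\sum_c\mathbb E_{Q_c}[\mathbb 1_G(a_c(1-p)^2+b_cp^2)]$. The weights are nonnegative, so $0\le R(p)\le8$ for $[0,1]$-valued $p$, and clipping cannot increase $R$. An update therefore changes $R$ by at most

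$$\frac{-2\langle g,\widehat g\rangle+\|\widehat g\|^2}{8}=\frac{\|\widehat g-g\|^2-\|g\|^2}{8}\le-\frac{3\tau^4}8.$$

This bounds the number of updates. At termination, $\|g\|\le4\tau^2$.

Write $d_c(p)=a_c(1-p)-b_cp$, so that $g=\sum_c\mathbb E_{Q_c}[\mathbb 1_Gd_c(p)\Psi_p]$. Choose a point $p_i$ in the $i$-th interval. By Proposition 2, there is $q_i=\langle\mathbf w_i,\Psi\rangle$ with $\|\mathbf w_i\|\le W$ and $d_c(p_i)q_i\ge|d_c(p_i)|$ on every class $c\in S$.

Let $\mathbf w=\sum_i\mathbf e_i\otimes\mathbf w_i$ and $q=\langle\mathbf w,\Psi_p\rangle$. Then $|q|\le W$ and $\|\mathbf w\|\le W\sqrt{2/\tau}$. Within an interval, $d_c$ varies by at most $\tau(a_c+b_c)$. Hence, almost surely under $Q_c$,

$$d_c(p)\,q\ge\begin{cases}|d_c(p)|-2W\tau(a_c+b_c),&c\in S,\\ -W(a_c+b_c),&c\notin S.\end{cases}$$

Since $\tau\le1/32$, we have $\langle g,\mathbf w\rangle\le4\tau^2W\sqrt{2/\tau}\le W\tau$. Integrating over $G$ and summing over classes gives

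$$\sum_{c\in S}\mathbb E_{Q_c}\big[\mathbb 1_G|d_c(p)|\big]\le W\Big(17\tau+\sum_{c\notin S}(a_c+b_c)Q_c(G)\Big).$$

On $H$, we have $-d_k(p)=b_k-(a_k+b_k)(1-p)\ge\alpha/2-\alpha/5\ge\alpha^2/100$. Outside $H$, we have $d_l(p)\ge\alpha^2/80-\alpha^2/400=\alpha^2/100$. Markov's inequality now gives (4). □

**Lemma 2.** *Suppose that $Q_c(G_c)\ge1-\lambda$ and $Q_{c'}(G_c)\le\lambda$ for all distinct $c,c'\le t$. For $k<l\le t$, the vectors $\mathbf u,\mathbf v$ in step 4 have $\ell_1$-norm at most $12\kappa C$ and satisfy (3). Moreover, there is $S\supseteq\{k,l\}$ with $|S|\le2r+2$ such that $a_c+b_c\le2\eta'$ for all $c\notin S$.*

*Proof.* Let $m_c=Q_c(G_c)\in[3/4,1]$. The assumption and step 3 give

$$|\widehat\Theta_{jc}-\Theta_{jc}m_c|\le2\lambda. \tag{5}$$

If $t>r$, Weyl's inequality and (2) yield $\sigma_{t-r}(\widehat\Theta)\ge3/(4\kappa)-2C\lambda\ge1/(4\kappa)$.

Consider Subtract$(j;k,l)$. The space $E$ has codimension at most $r$, so the required direction exists at each step. This direction is nonzero and has nonpositive sum, so it has a negative coordinate. Each step therefore removes a positive coordinate, preserves nonnegativity, and does not increase $\|\mathbf y\|_1$. The final vector has at most $r$ positive coordinates outside $\{k,l\}$, and

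$$y_k=\widehat\Theta_{jk},\qquad y_l=\widehat\Theta_{jl},\qquad \|\mathbf y\|_1\le\|\widehat\Theta^\top\mathbf e_j\|_1\le1+2C\lambda\le5/4.$$

The vector $\mathbf y-\widehat\Theta^\top\mathbf e_j$ lies in $E$ and has norm at most $5/2$. Thus $\|\mathbf z\|_2\le10\kappa$, where $\mathbf z=0$ if $t\le r$. Consequently $\|\mathbf e_j+\mathbf z\|_1\le11\kappa C$.

By (5), the number $m_c\,(\Theta_t^\top(\mathbf e_j+\mathbf z))_c$ differs from $y_c$ by at most $22\kappa C\lambda=\eta/2$. So $(\Theta_t^\top(\mathbf e_j+\mathbf z))_c$ lies in $[y_c-\eta,\,2y_c+\eta]$. Every column sum of $\Theta_t$ lies in $[\alpha,C]$. After $(\eta/\alpha)\mathbf 1$ is added, the weight of class $c$ therefore lies in

$$[\,y_c,\ 2y_c+\eta'\,].$$

These weights are nonnegative and sum to at most $5/2+C\eta'\le4$. The returned vector has $\ell_1$-norm at most $11\kappa C+\eta'/2\le12\kappa C$.

For $j=l$ we get $a_l\ge\widehat\Theta_{ll}\ge3\alpha/4-2\lambda\ge\alpha/2$. For $j=k$ we get $b_k\ge\alpha/2$ in the same way. Since $\Theta_{kl}=0$, we also have $b_l\le4\lambda+\eta'\le\alpha^2/400$. Finally, let $S$ consist of $k$, $l$ and the supports of the two final vectors $\mathbf y$. □

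*Proof of Theorem 2.* We claim that after stage $t$, for all distinct $c,c'\le t$,

$$Q_{c'}(G_c)\le\rho,\qquad 1-Q_c(G_c)\le4tC\Gamma\rho. \tag{6}$$

This holds for $t=1$. Assume it for $t-1$.

*Split.* In the call for class $k$, the weights $\mathbf a$ and $\mathbf b$ are rows $t$ and $k$ of $\Theta_t$. They satisfy (3) with $l=t$. With $S=\{k,t\}$, the right side of (4) is at most $\Gamma(\tau+2\rho)\le3\Gamma\rho$. Thus $Q_k(G_k)$ decreases by at most $3\Gamma\rho$, and the new region satisfies $Q_t(G_k)\le3\Gamma\rho$.

For the region $G_t$, it follows that $1-Q_t(G_t)\le3C\Gamma\rho$. Also $Q_k(G_t)\le1-Q_k(G_k)$ for $k<t$. After the split, every quantity on the left sides of (6) is therefore at most

$$(4t-1)C\Gamma\rho\le\lambda .$$

*Purify.* Lemma 2 now applies. In a call for the pair $k<l$, the region $G$ is $G_k$ or $G_l$. Every $c\notin S$ thus has $Q_c(G)\le\lambda$. By (2), the right side of (4) is at most

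$$\Gamma\tau+2C\Gamma\eta'\lambda\le\rho.$$

Hence, for all distinct $c,c'$, we have $Q_{c'}(G_{cc'})\le\rho$ and $Q_c(G_c\setminus G_{cc'})\le\rho$. Intersecting over $c'$ restores the first bound in (6) and increases $1-Q_c(G_c)$ by at most $C\rho$. This proves (6). At $t=C$ it gives $\operatorname{err}(h)\le\lambda\le\varepsilon$.

*Cost.* There are $O(C^3)$ calls to Separate, and $O(C^3\tau^{-4})$ estimates in total. By McDiarmid's inequality, the mean of $n$ i.i.d. Hilbert space vectors of norm at most $B$ is within $B(1+\sqrt{2\ln(1/\delta')})/\sqrt n$ of its expectation with probability at least $1-\delta'$.

Apply this to each source, conditionally on the past. Since $\|\mathbf u\|_1+\|\mathbf v\|_1\le24\kappa C$, a union bound shows that $\operatorname{poly}(C,\kappa,1/\tau,\log(1/\delta))$ samples make all estimates accurate with probability at least $1-\delta$.

Each $\widehat g$ is stored as a weighted list of samples with their interval indices. Its norm is computed from the kernel of $\Psi$. To decide whether a point lies in a region, we replay all stored updates in order, using one kernel evaluation per stored sample. The running time is therefore polynomial in the sample size.

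*Special cases.* For (i), take $r=\lceil\sqrt T/\ln N\rceil$ and $\kappa=2\alpha^{-T/(r+1)}$. Then $\log\kappa=O(\sqrt T\log^2N)$ and

$$\log W=O\big(r\log(2r)\log^2(2\Lambda)\big)=O(\sqrt T\log^2N).$$

For (ii), take $r=0$, so that $W=2\Lambda$. The diagonal entries of $\Theta^{-1}$ are $1/\Theta_{jj}$, so we may use $\alpha=1/\kappa$. □

## Appendix D. Proof of Theorem 3

Let $L$ be a large integer, and let $M$ be the least odd integer with $M\ge L\ln L$. Put $n=ML$ and $d=Mn^2$. We write $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

Name the classes $0,\dots,n-1$. Divide them into blocks $B_i=\{c:c\equiv i\pmod L\}$ for $i=1,\dots,L$, each of size $M$. The classes of $B_1$ are known. The others arrive one at a time, block by block. Thus $K=M$, $T=M(L-1)$, and $M=\Theta(\sqrt{T\log T})$.

**Step 1: Weights without low frequencies.** Let $\mathcal D(x)=M^{-1}\sum_{|j|<M/2}\mathrm e(jx/n)$. This function is real, and $|\mathcal D|\le1$. For $b\in B_{i+1}$, define

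$$w_b(b)=\frac1M,\qquad w_b(c)=\frac{1-\mathcal D(b-c)}M\quad(c\in B_i),$$

and let $w_b$ vanish on all other classes. Then $0\le w_b\le2/M$.

For $0<|m|<M$, we have $\sum_{c\in B_i}\mathrm e(mc/n)=0$. Expanding $\mathcal D$ gives $\sum_{c\in B_i}\mathcal D(b-c)\,\mathrm e(jc/n)=\mathrm e(jb/n)$ for $|j|<M/2$. Therefore

$$\sum_cw_b(c)\,\mathrm e(jc/n)=\mathbb 1(j=0)\qquad(|j|<M/2). \tag{7}$$

In particular, $w_b$ is a probability vector.

**Step 2: The instances.** Let $\mathcal X$ consist of the cube $\{0,1\}^{d\times2}$ and one extra point $*_c$ for each class. Let $U$ be uniform on the cube. For a secret $\mathbf s\in\{1,2\}^d$, define

$$z_{\mathbf s}(\mathbf x)=\sum_{a=1}^dx_{a,s_a}-\Big\lceil\frac{d-nM}2\Big\rceil,\qquad y_{\mathbf s}=\lfloor z_{\mathbf s}/M\rfloor .$$

The numbers $\pi_c=U(y_{\mathbf s}=c)$ do not depend on $\mathbf s$. By Hoeffding's inequality,

$$U\big(y_{\mathbf s}\notin\{0,\dots,n-1\}\big)\le2e^{-(nM)^2/(2d)}=2e^{-M/2}. \tag{8}$$

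Put $\omega_i=L^{L-i}/n^2$. For $c\in B_i$, let $\mu_c$ be the restriction of $U$ to $\{y_{\mathbf s}=c\}$, plus an atom of mass $\omega_i$ at $*_c$. Define

$$Q_c=\frac{\mu_c}{\pi_c+\omega_i},\qquad P_b=\frac1{Z_b}\sum_cw_b(c)\mu_c\quad(b\notin B_1),$$

where $Z_b$ is the normalizing constant. Neither $Z_b$ nor $\Theta$ depends on $\mathbf s$.

For $b\in B_{i+1}$, we have $n^{-2}\le Z_b\le2/M+\omega_i$. Hence

$$\Theta_{bb}\ge\frac{\omega_{i+1}}{2+n\omega_{i+1}}\ge\frac1{3n^2}=:\alpha,$$

and Definition 1 holds.

Write $\Theta=\Delta+A$, where $\Delta$ is the diagonal part. The matrix $A$ links each block only to the preceding one, so $(\Delta^{-1}A)^L=0$. The resulting finite Neumann series bounds the $\ell_1$-norm of each row of $\Theta^{-1}$ by $L\alpha^{-L}$. Thus $\|\Theta^{-1}\|\le\sqrt nL\alpha^{-L}=e^{O(M)}$.

On the cube, let $\Phi(\mathbf x)=(1,\mathbf x)^{\otimes2}/(2d+1)$. Map the points $*_c$ to $n$ further orthonormal directions. On the cube, set

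$$f_c=4\big(z_{\mathbf s}-cM+\tfrac12\big)\big(cM+M-\tfrac12-z_{\mathbf s}\big).$$

This is at least $1$ when $y_{\mathbf s}=c$, and at most $-1$ otherwise. Set $f_c(*_c)=1$, and $f_c=-1$ at the other extra points. Then Definition 2 holds with $\Lambda=O(d^3)$, and part (a) follows.

**Step 3: One query reveals little.** Let $\mathbf s$ be uniform, let $|\phi|\le1$, and let $\pi/n\le|\xi|\le\pi$. Consider the Gram matrix of the functions $\exp(\mathrm i\xi z_{\mathbf s})$ in $L^2(U)$. Its entries are $\cos^2(\xi/2)$ raised to the Hamming distance between the secrets, so its norm is $(1+\cos^2(\xi/2))^d$. Since $|\sin(\xi/2)|\ge1/n$,

$$\mathbb E_{\mathbf s}\big|\mathbb E_U[\phi\exp(\mathrm i\xi z_{\mathbf s})]\big|^2\le\Big(1-\frac{\sin^2(\xi/2)}2\Big)^d\le e^{-M/2}. \tag{9}$$

The function $F(z)=w_b(\lfloor z/M\rfloor\bmod n)$ on the integers has period $nM$. Its Fourier coefficients are

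$$\widehat F(j)=\frac1{nM}\sum_{a=0}^{M-1}\mathrm e\Big(\frac{-ja}{nM}\Big)\sum_cw_b(c)\,\mathrm e\Big(\frac{-jc}n\Big),\qquad -\frac{nM}2<j\le\frac{nM}2.$$

By (7), $\widehat F(0)=1/n$, and $\widehat F(j)=0$ for $0<|j|<M/2$. The remaining coefficients have total absolute value at most $M$. Their frequencies $\xi=2\pi j/(nM)$ lie in the range covered by (9).

Combining (8), (9) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E_{\mathbf s}\Big|\sum_cw_b(c)\,\mathbb E_U[\phi\,\mathbb 1(y_{\mathbf s}=c)]-\frac{\mathbb E_U\phi}n\Big|\le Me^{-M/4}+2e^{-M/2}\le2Me^{-M/4}. \tag{10}$$

We now define a *reference answer* to each query, independent of $\mathbf s$. For a batch $b$, replace the cube's contribution to $\mathbb E_{P_b}\phi$ by $\mathbb E_U\phi/(nZ_b)$, and keep the contribution of the atoms. By (10), the error has mean at most $2Mn^2e^{-M/4}$ over $\mathbf s$. For a known class $c$, answer $\phi(*_c)$. The error is at most $2/\omega_1=2n^2L^{1-L}$, which obeys the same bound for large $L$.

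**Step 4: The learner fails.** Suppose that the learner makes at most $e^{M/10}$ queries of tolerance $e^{-M/10}$. Let the oracle give the reference answer whenever it is valid, and the exact answer otherwise.

Fix the learner's randomness and run it on reference answers alone. This determines a list of queries and an output $h$, both independent of $\mathbf s$. By Markov's inequality and a union bound, the true run coincides with this run except with probability at most $2Mn^2e^{-M/20}$ over $\mathbf s$.

It remains to bound the accuracy of this fixed $h$ on the last batch $b\in B_L$. Taking $\phi=1$ in (10) shows that $Z_b\ge\sum_cw_b(c)\pi_c\ge1/(2n)$. So the accuracy is at most

$$2n\Big(\frac2M\,U(h=y_{\mathbf s})+\omega_{L-1}\Big)=4L\,U(h=y_{\mathbf s})+\frac2M.$$

For fixed $\mathbf x$, let $J$ be the number of rows of $\mathbf x$ whose two bits differ. As $\mathbf s$ varies, $z_{\mathbf s}(\mathbf x)$ is a shifted $\mathrm{Bin}(J,1/2)$ variable. It takes any one value with probability at most $(J+1)^{-1/2}$. Under $U$ we have $J\sim\mathrm{Bin}(d,1/2)$, so $\mathbb E[1/(J+1)]\le2/d$. Each label corresponds to $M$ values of $z_{\mathbf s}$, and hence

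$$\mathbb E_{\mathbf s}\,U(h=y_{\mathbf s})\le M\sqrt{2/d}=\sqrt{2M}/n.$$

Averaged over $\mathbf s$ and the learner's randomness, the accuracy is therefore at most

$$\frac{4\sqrt2}{\sqrt M}+\frac2M+2Mn^2e^{-M/20}=O(M^{-1/2})=O(T^{-1/4}).$$

For some secret, the expected accuracy is no larger than this average. Since $M=\Theta(\sqrt{T\log T})$, part (b) follows. □
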